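# Fuzzy Max-Min Classifiers Approximate a Regular Boundary Efficiently Only Where It Is Additive

Claude

*Autonomous unpublished manuscript*

**Abstract**

With three or more attributes, a fuzzy max-min classifier can in general only approximate a class boundary. We ask which boundaries can be approximated with few rules when the shape of the fuzzy sets is unrestricted. Consider a $C^3$ boundary near a regular point, that is, a point where its normal involves each of the $m\ge3$ attributes. If the boundary locally has the additive form $f_1(x_1)+\dots+f_m(x_m)=0$, a standard construction makes the misclassified volume near the point exponentially small in the number $N$ of rules. We prove that in every other case this volume is at least $\exp(-C\log^5N)$, where $C$ does not depend on the classifier. Locally, therefore, error $\varepsilon$ can be reached with a number of rules polynomial in $\log(1/\varepsilon)$ if and only if the boundary is additive. The characterisation holds globally for nonsingular analytic boundaries on which the regular points are dense.

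## 1 Introduction

A fuzzy classifier describes its classes by if-then rules, and the description is useful mainly when the rules are few. Universal approximation theorems say nothing about this. To judge the flexibility of an inference scheme, one has to know which classification problems it solves accurately with a small rule base.

For max-min inference, earlier work concentrates on exact solutions. Klawonn and Klement [11] showed that piecewise monotone boundaries in the plane can be reproduced exactly, whereas a hyperplane involving three or more attributes cannot. Kuncheva [12] extended the planar result and gave conditions under which a fuzzy classifier reduces to a lookup table. Von Schmidt and Klawonn [15] found the general obstruction: for fuzzy sets with one-sided Taylor expansions, the decision depends on at most two attributes at a dense set of boundary points. They pointed out that approximation remains possible. More recently, Casalino et al. [3] examined the effect of the slopes in trapezoidal partitions, and Fernandez-Peralta et al. [5] counted the crisp rules needed to imitate a given fuzzy classifier. These results do not tell us how many rules a given boundary requires.

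In this paper we determine which regular boundaries can be approximated efficiently. They are the additive ones, which become hyperplanes after each attribute is rescaled separately. For these, $O(\log(1/\varepsilon))$ rules locally give error $\varepsilon$, by the digitwise comparison familiar from communication protocols for threshold functions [14]. Our contribution is the converse. Every other regular boundary needs at least $\exp(c\log^{1/5}(1/\varepsilon))$ rules, which is more than any power of $\log(1/\varepsilon)$. The fuzzy sets may be arbitrary measurable functions, so the bound cannot come from counting parameters or boundary pieces.

The proof has an analytic and a combinatorial part. The analytic part shows that a product set has almost the same mass on the two sides of a non-additive boundary. For three attributes this phenomenon was discovered by Joly, Métivier and Rauch [9] and made quantitative by Christ [4]. A related discrete estimate for a bilinear inequality is due to Hatami, Hosseini and Lovett [7]. We need a version for small cubes and prove it directly.

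Such an estimate is not enough by itself. A rule may be wrong on a large set if stronger rules override it there, and the overridden region might double from one rule to the next. Even for an ordered list of crisp rules, this leaves only a logarithmic lower bound. Impagliazzo and Williams [8] bound the length of such lists by discarding sparse parts of the rules until a large product set inside one class appears; see [6] for the limits of this method. In our problems such product sets always exist. We keep the idea of discarding sparse parts and combine it with a recursion over scales, in which each additional scale doubles the number of rules that can be handled. An induction on groups of attributes then takes care of the membership degrees.

Section 2 fixes the model. Section 3 defines additivity, states the main theorem and proves its easy half. The lower bound is proved in section 4, and the auxiliary proofs are collected in the appendix.

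## 2 Fuzzy Max-Min Classification Systems and Their Error

Let $B\subset\mathbb R^m$ be a box, by which we mean a product of compact intervals, and let $m\ge3$. A continuous function $\varphi$ defines the classes
$$\mathcal C^+=\{\varphi>0\},\qquad \mathcal C^-=\{\varphi<0\}$$
and the boundary $\{\varphi=0\}$. A rule base $\mathcal R$ consists of finitely many rules

$$R:\ \text{If } x_1 \text{ is } \mu_R^{(1)} \text{ and } \dots \text{ and } x_m \text{ is } \mu_R^{(m)} \text{ then class is } \mathcal C_R,$$

where $\mathcal C_R\in\{\mathcal C^+,\mathcal C^-\}$ and the $\mu_R^{(i)}$ are measurable functions with values in $[0,1]$. We write
$$\mu_R(x)=\min_i\mu_R^{(i)}(x_i),\qquad H(x)=\max_R\mu_R(x).$$
The rule $R$ *wins* at $x$ if $\mu_R(x)=H(x)>0$. A point is assigned to a class if there is a winner and all winners name this class. Otherwise its class is unknown.

The *error* of $\mathcal R$ is the volume of the set of points of $\mathcal C^+\cup\mathcal C^-$ that are not assigned to their own class. Let $e_N(B)$ be the infimum of the errors on $B$ of all rule bases with at most $N$ rules. Volume is denoted by $|\cdot|$.

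**Remark 1** The number $e_N(B)$ does not change if only continuous, piecewise linear fuzzy sets are admitted. Every measurable fuzzy set is an almost everywhere limit of such sets, and a correct assignment is a strict inequality, which persists under small changes. Our results therefore also hold in the model of [15]. Rule weights are covered as well, since they can be absorbed into the fuzzy sets.

A *decision list* is an ordered list of crisp rules in which the first applicable rule decides. Dividing the indicator functions of the $l$-th rule by $l$ turns it into a max-min rule base of the same size.

## 3 Basic Definitions and the Main Theorem

**Definition 1** *A boundary point $p$ in the interior of $B$ is called regular if $\varphi$ is of class $C^3$ near $p$ and $\partial_i\varphi(p)\ne0$ for all $i$.*

At a regular point all $m$ attributes are relevant in the sense of [15].

**Definition 2** *The boundary is called additive at a regular point $p$ if there are $C^1$ functions $f_1,\dots,f_m$ with nonvanishing derivatives such that $\varphi(x)$ and $f_1(x_1)+\dots+f_m(x_m)$ have the same sign near $p$.*

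Near a regular point the boundary is a graph $x_m=\psi(z)$, where $z=(x_1,\dots,x_{m-1})$. We put $\psi_i=\partial_i\psi$ and
$$L_{ij}=\log|\psi_i/\psi_j|.$$
The following test is classical in web geometry [1] and in the theory of separable functions [13]. A proof is included in the appendix.

**Lemma 1** *The boundary is additive at a regular point $p$ if and only if the following holds throughout a neighbourhood of $p$:*

1. *for $m=3$, $\ \partial_1\partial_2L_{12}=0$;*
2. *for $m\ge4$, $\ \partial_kL_{ij}=0$ for all distinct $i,j,k<m$.*

**Example 1** Hyperplanes, ellipsoids with axes parallel to the coordinate axes, and the surface $x_3=x_1x_2$ are additive at all regular points. For the paraboloid $x_3=x_1^2+x_1x_2+x_2^2$ we find
$$\partial_1\partial_2L_{12}=\frac{2}{(x_1+2x_2)^2}-\frac{2}{(2x_1+x_2)^2},$$
so it is nowhere additive. The same is true of $x_4=x_1x_3+x_2$, where $L_{12}=\log|x_3|$.

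**Theorem 2 (main theorem)** *Let $m\ge3$ and let $p$ be a regular boundary point. Put $\kappa=5$ if $m=3$ and $\kappa=4$ if $m\ge4$.*

1. *If the boundary is additive at $p$, then for every sufficiently small box $B'$ around $p$ there are $c,C>0$ such that*
$$e_N(B')\le Ce^{-cN}\quad\text{for all }N.$$
2. *If the boundary is not additive at $p$, then for every box $B'\subseteq B$ with $p$ in its interior there is $C>0$ such that*
$$e_N(B')\ge\exp(-C\log^\kappa N)\quad\text{for all }N\ge2.$$

Near any regular point, two crisp rules over each cell of a grid in $z$ give error $O(N^{-1/(m-1)})$. For small $B'$, the number $\log(1/e_N(B'))$ thus grows at least linearly in $N$ in the first case, and lies between $c\log N$ and $C\log^\kappa N$ for large $N$ in the second.

Closed boundaries such as ellipsoids also contain points that are not regular. They are covered by the next statement, which is derived in the appendix.

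**Corollary 3** *Let $m\ge 3$, let $\varphi$ be real analytic in a neighbourhood of $B$, and let $\nabla\varphi\neq0$ on the boundary. Assume that the regular points are dense in the part of the boundary interior to $B$. Then error $\varepsilon$ can be reached on $B$ with a number of rules polynomial in $\log(1/\varepsilon)$ if and only if the boundary is additive at every regular point.*

Part 1 of the theorem rests on the following standard construction.

**Lemma 4** *Let $f_1,\dots,f_m$ be measurable with $|f_i|\le1$, and let $s(x)=\sum_i f_i(x_i)$. For each $n\ge0$ there is a decision list with at most $(n+1)(4m)^m$ rules that returns the sign of $s(x)$ whenever $|s(x)|\ge m2^{-n}$.*

**Proof:** Put $S_l=\sum_i\lfloor2^lf_i(x_i)\rfloor$, so that $S_l\le2^ls<S_l+m$. Then $S_l\ge1$ implies $s>0$, and $S_l\le-m$ implies $s<0$. In the remaining case we have $|s|<m2^{-l}$ and $S_{l+1}\in[-2m,m]$. Also $S_0\in[-2m,m]$. Up to and including the first level that settles the sign, $S_l$ is therefore determined by its residue modulo $4m$.

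For $l=0,\dots,n$ in turn, consider all rules that prescribe the residues of the $m$ numbers $\lfloor2^lf_i(x_i)\rfloor$. Append such a rule with class $\mathcal C^+$ if the sum of its residues is congruent to an integer in $[1,m]$, and with class $\mathcal C^-$ if it is congruent to an integer in $[-2m,-m]$. □

At an additive point we may scale the $f_i$ so that $|f_i|\le1$ on $B'$. Since $f_m'\ne0$, the set $\{|s|<m2^{-n}\}$ has volume $O(2^{-n})$. This proves part 1.

## 4 Finding Errors near a Non-Additive Boundary

### 4.1 Cubes along the boundary

Suppose that the boundary is not additive at $p$. By lemma 1 there are boundary points arbitrarily close to $p$ at which one of the derivatives in that lemma is nonzero. We restrict the problem to a small cube centred at such a point, rescale it to $[0,1)^m$, and renumber attributes and classes if necessary. We may then assume that
$$\varphi(x)=x_m-\psi(z),$$
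where $\psi$ is $C^3$ on $[0,1]^{m-1}$, equals $1/2$ at the centre, and satisfies
$$|\psi_i|\ge c\ \ (i<m),\qquad 
\begin{cases}|\partial_1\partial_2L_{12}|\ge c&\text{if }m=3,\\ |\partial_3L_{12}|\ge c&\text{if }m\ge4.\end{cases}\tag{1}$$
From now on, positive constants $c,C,C_0,\dots$ depend only on $m$ and $\psi$.

We divide the attributes into $q$ *groups*. For $m=3$ these are $\{1\},\{2\},\{3\}$, and for $m\ge4$ they are $\{1,2\},\{3,\dots,m\}$. Thus $\kappa=q+2$. A *product set* is a Cartesian product of $q$ measurable sets, one for each group.

Fix $N\ge2$ and put $G=\lceil\log_2(2N)\rceil$, so that $2N\le2^G<4N$. Let $K\ge2$ be an integer, to be chosen at the end. For $g=0,\dots,qG$, the cubes of *generation* $g$ are the half-open grid cubes of side $K^{-(qG+2+g)}$. Put $h=K^{-(2qG+3)}$. The side $r$ of each of these cubes satisfies
$$Kr^2\le h\le r/K.\tag{2}$$

A *boundary cube* is one that meets $\{|\varphi|<h\}$. Its *children* are the boundary cubes of the next generation that it contains. A cube of side $r$ has *weight* $r^{m-1}$, and the weight of a family is the sum of the weights of its members. Weight *relative to* $Q$ means weight divided by the weight of $Q$.

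For a cube $Q$ of side $r$ we define
$$\sigma_Q^\pm(A)=\frac{|A\cap Q\cap\{0<\pm\varphi<h\}|}{hr^{m-1}},\qquad \sigma_Q=\tfrac12(\sigma_Q^++\sigma_Q^-).$$
These measures have mass at most 1. For the unit cube we simply write $\sigma$. The measure $\sigma_Q$ is the sum of the measures of the children of $Q$, each multiplied by its relative weight $K^{-(m-1)}$. In the same way $\sigma$ decomposes over generation 0.

There is a constant $C_0\ge1$ with the following two properties.

**(P1)** On a boundary cube of side $r$ we have $|\varphi|\le C_0r$, and at most $C_0$ boundary cubes have the same projection to $z$-space. Hence the boundary cubes of one generation have weight at most $C_0$, and the children of a cube have relative weight at most $C_0$.

**(P2)** If membership in $A$ does not depend on one of the attributes, then $\sigma_Q(A)\le C_0|A\cap Q|/|Q|$. This includes the case of the unit cube.

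The first holds because $\psi$ is Lipschitz and $h\le r$. The second holds because, by (1), every line parallel to an axis meets $\{|\varphi|<h\}$ in length $O(h)$. Since $m\ge3$, it applies to all conditions on two attributes.

We also use a thicker layer. With $\rho=C_0r/K$, let
$$\tau_Q(A)=\frac{|A\cap Q\cap\{|\varphi|\le\rho\}|}{2\rho r^{m-1}},\qquad \Delta_Q(A)=\max_\pm|\sigma_Q^\pm(A)-\tau_Q(A)|.$$
By (P1), this layer contains all children of $Q$. We note that
$$\sigma_Q^\pm(A)\ge\sigma_Q(A)-\Delta_Q(A).\tag{3}$$

The next two lemmas are proved in the appendix. The first is the only place where non-additivity is used.

**Lemma 5** *For every product set $P$,*
$$\sum_Q r^{m-1}\Delta_Q(P)\le CK^{-1/64},$$
*where $Q$ runs through the boundary cubes of any one generation and $r$ is their side.*

**Lemma 6** *Let $0<\omega<1$. The fuzzy sets of a base with $N$ rules can be changed so that all their values lie in one set with at most $CN^3/\omega$ elements, while the winners stay the same outside a set of $\sigma$-measure at most $\omega$. The change does not depend on $h$.*

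For the induction we enlarge the model. In a *guarded* rule base, every rule $R$ carries a product set $P_R$, and its firing degree $\mu_R$ is set to 0 outside $P_R$. A group is *active* if some fuzzy set on one of its attributes is not identically 1. Let $F(\mathcal R)=\{H>0\}$, and let $E(\mathcal R)$ be the set of points of $\mathcal C^+\cup\mathcal C^-$ at which some winner names the wrong class.

**Proposition 7** *For $j=0,\dots,q$ there is a constant $A_j$ with the following property. Let $\mathcal R$ be a guarded base with $N$ rules and at most $j$ active groups. Assume that its fuzzy sets take values in a set $V\supseteq\{0,1\}$ with at most $J$ elements. Let $0<\delta\le1/2$ and*
$$M=(N/\delta)^{A_jG^j}.$$
*Then the boundary cubes $Q$ of generation $(q-j)G$ with*
$$\sigma_Q(F(\mathcal R))\ge\delta\quad\text{and}\quad\sigma_Q(E(\mathcal R))<1/M$$
*have total weight at most $MJ^jK^{-1/64}$.*

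In most cubes, then, a rule base that fires near the boundary also makes mistakes there. We prove this by induction on $j$.

### 4.2 First case: $j=0$

Here every rule wins throughout its guard. If $\sigma_Q(F(\mathcal R))\ge\delta$, some guard has $\sigma_Q(P_R)\ge\delta/N$. If moreover $\Delta_Q(P_R)\le\delta/(2N)$, then (3), applied to the side opposite to $\mathcal C_R$, gives
$$\sigma_Q(E(\mathcal R))\ge\delta/(4N).$$
By lemma 5, the cubes in which some guard has $\Delta_Q(P_R)>\delta/(2N)$ have weight at most $CN^2\delta^{-1}K^{-1/64}$. Since $N/\delta\ge4$, a sufficiently large $A_0$ absorbs the constants.

### 4.3 Second case: $j\ge1$

Assume the proposition for $j-1$. Choose an active group, or any group if none is active, and call it the *leading* group. A cube has *depth* $d$ if it belongs to generation $(q-j)G+d$. We use the depths $0,\dots,G$. The induction hypothesis applies at depth $G$.

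#### 4.3.1 Stages

For a rule $R$ and a group $b$, let $u_{R,b}$ be the minimum of the fuzzy sets of $R$ in that group, multiplied by the indicator of the corresponding factor of $P_R$. We write $u_R$ for this function in the leading group, and $\mu_R'$ for the minimum of the $u_{R,b}$ over the other groups. Thus $\mu_R=\min(u_R,\mu_R')$.

At each point, arrange the $N$ numbers $u_R$ as $v_1\ge\dots\ge v_N$, and put $v_{N+1}=0$. The functions $v_k$ depend only on the leading group. Define
$$W_{2k-1,R}=\{\mu_R>v_k\}\quad(1\le k\le N+1),$$
$$W_{2k,R}=\{\mu_R\ge v_k,\ \mu_R>0\}\quad(1\le k\le N).$$
The *stages* are the sets $U_t=\bigcup_RW_{t,R}$. We have $U_1=\emptyset$ and $U_{2N+1}=F(\mathcal R)$, and we put $U_t=\emptyset$ for $t\le0$.

There are at most $3N^2$ sets $W=W_{t,R}$, and each has two useful properties. First, fixing the value of $v_k$ splits $W$ into at most $J$ disjoint product sets. Second, there is a real function on each group, which we call a *score*, such that
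$$x\in W\ \text{ and no score is smaller at }\tilde x\text{ than at }x\quad\Longrightarrow\quad\tilde x\in W.\tag{4}$$
On a group $b$ other than the leading one, the score is $u_{R,b}$. On the leading group, it is $-v_k$ where the inequalities defining $W$ hold with $u_R$ in place of $\mu_R$, and it is $-2$ elsewhere. Raising these scores preserves the inequalities for $u_R$, does not increase $v_k$, and does not decrease $\mu_R'$. This proves (4).

#### 4.3.2 Discarding sparse parts

We now delete a few points in each group, so that a single remaining point of a stage forces this stage to have substantial volume nearby. Put
$$\theta=\frac{\delta}{72C_0N^3G}.$$
A *cell* is the projection of a grid cube to a group. Let $X_b^0$ be the whole domain of group $b$. For $1\le n<2^G$, let $X_b^n$ consist of those $y\in X_b^{n-1}$ that satisfy
$$|\{y'\in X_b^{n-1}\cap I: s(y')\ge s(y)\}|\ge\theta|I|\tag{5}$$
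for every score $s$ on this group and every cell $I\ni y$ of depth $1,\dots,G$. Put $X^n=\prod_bX_b^n$.

For fixed $n$, $s$ and $I$, the points violating (5) have volume at most $\theta|I|$. To see this, consider a violating point with the smallest score, which exists because $s$ has finitely many values. Altogether, each cell of depth 0 loses at most the fraction $4N\cdot3N^2\cdot G\theta$. By (P2) and $q\le3$, every cube $Q$ of depth 0 satisfies
$$\sigma_Q(Q\setminus X^n)\le\delta/2\qquad(0\le n<2^G).\tag{6}$$

**Lemma 8** *Let $Q$ be a boundary cube of depth less than $G$, and let $1\le n<2^G$. If the children of $Q$ that meet $U_t\cap X^n$ have relative weight at least $w>0$, then for some $R$*
$$\tau_Q(W_{t,R}\cap X^{n-1})\ge\frac{w\theta^3}{2C_0N}.$$

**Proof:** For some $R$, at least $wK^{m-1}/N$ children meet $W_{t,R}\cap X^n$. Choose a point of this set in each of them. By (4) and (5), each such child contains a subset of $W_{t,R}\cap X^{n-1}$ of volume at least $\theta^3(r/K)^m$, where $r$ is the side of $Q$. These subsets lie in $\{|\varphi|\le\rho\}$. Adding their volumes and dividing by $2\rho r^{m-1}$ gives the claim. □

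#### 4.3.3 Derived rule bases and faulty cubes

For $1\le k\le N$, $\zeta\in V$ and $0\le n<2^G$, we define the *derived base* $\mathcal R_{k,\zeta,n}$. It arises from $\mathcal R$ when the fuzzy sets of the leading group are replaced by 1 and the guard of $R$ is replaced by the product set
$$P_R'=\{x\in X^n:\ u_R>v_{k+1},\ \ v_{k+1}\le\zeta,\ \ \mu_R'>\zeta\}.\tag{7}$$
On $P_R'$ the new rule fires with degree $\mu_R'$. There are at most $4N^2J$ derived bases, and each has at most $j-1$ active groups.

We fix the numbers
$$\Lambda=\frac{12C_0^2N}{\theta^3},\qquad \beta=\frac{\delta}{8\Lambda^G},\qquad \beta'=\frac{\beta}{(mN)^2},\qquad \delta'=\frac{\beta'^2}{8C_0},$$
$$M'=(N/\delta')^{A_{j-1}G^{j-1}},\qquad \gamma=\min\Big\{\frac{\beta}{4N},\frac1{M'}\Big\}.$$
They satisfy
$$1/\beta\le(N/\delta)^{CG},\qquad M'\le1/\gamma\le(N/\delta)^{CG^j}.\tag{8}$$

A boundary cube $Q$ of depth $0,\dots,G$ is called *faulty* in each of the following situations.

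- **(a)** $\Delta_Q(W_{t,R}\cap X^n)>\beta/(2N)$ for some $t,R,n$.
- **(b)** $Q$ has depth $G$, and some derived base $\mathcal R'$ has $\sigma_Q(F(\mathcal R'))\ge\delta'$ and $\sigma_Q(E(\mathcal R'))<1/M'$.
- **(c)** $Q$ has depth $G$, and $\sigma_Q(E(\mathcal R))\ge\gamma$.

Each $W_{t,R}\cap X^n$ is a disjoint union of at most $J$ product sets. By lemma 5 and the induction hypothesis, the cubes of types (a) and (b) therefore have total weight at most
$$\big(CGN^4\beta^{-1}+4N^2M'\big)J^jK^{-1/64}.\tag{9}$$

**Lemma 9** *Let $Q$ be a boundary cube of depth $G$ that is not faulty. If $\sigma_Q(U_t\cap X^n)\ge\beta$, then $Q$ meets $U_{t-1}\cap X^n$.*

**Proof:** Suppose that it does not. We show that $Q$ is of type (c). Since $U_t\neq\emptyset$, we have $t\ge2$.

*Let $t=2k$.* Then $H\le v_k$ on $Q\cap X^n$. Hence each rule $R$ wins throughout $Q\cap W_{t,R}\cap X^n$. One of these sets has $\sigma_Q$-measure at least $\beta/N$. Since (a) fails, (3) gives $\sigma_Q(E(\mathcal R))\ge\beta/(4N)\ge\gamma$.

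*Let $t=2k+1$.* On $Q\cap U_t\cap X^n$ we have $v_{k+1}<H<v_k$. At such a point a rule $S$ with $u_S>v_{k+1}$ has $u_S\ge v_k>H$. Therefore
$$\mu_S=\mu_S'\ \text{ if }u_S>v_{k+1},\qquad \mu_S\le v_{k+1}\ \text{ otherwise}.\tag{10}$$
In particular, $H$ is the value of a fuzzy set outside the leading group, while $v_{k+1}$ is 0 or the value of a fuzzy set inside it. There are at most $(mN)^2$ such combinations. So there is a set $Z\subseteq Q\cap U_t\cap X^n$ with $\sigma_Q(Z)\ge\beta'$ on which
$$v_{k+1}=f(x_i)<g(x_l)=H$$
for fixed attributes $i\ne l$ and fixed $V$-valued functions $f,g$.

Put $\eta=\beta'/(2C_0)$. Consider the quantiles of $f$ on the $i$-th edge of $Q$ at the levels $\min(s\eta,1)$, $s=1,\dots,\lceil1/\eta\rceil$. They form a set of at most $2/\eta$ elements of $V$. For each $x_l$, at most the fraction $\eta$ of the edge consists of points $x_i$ for which $f(x_i)<g(x_l)$ but none of these quantiles $\zeta$ satisfies $f(x_i)\le\zeta<g(x_l)$. By (P2), such points have $\sigma_Q$-measure at most $\beta'/2$. Hence one quantile $\zeta$ satisfies
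$$\sigma_Q(Z\cap\{v_{k+1}\le\zeta<H\})\ge\beta'\eta/4=\delta'.$$
By (10), each point of this set lies in the guard (7) of its winning rule. So $\mathcal R'=\mathcal R_{k,\zeta,n}$ has $\sigma_Q(F(\mathcal R'))\ge\delta'$. Since (b) fails, $\sigma_Q(E(\mathcal R'))\ge1/M'$.

Now let $x\in Q\cap F(\mathcal R')$ be arbitrary. By (7), $x\in U_t\cap X^n$ and $v_{k+1}\le\zeta$, so (10) holds at $x$. Thus a rule $S$ fires in $\mathcal R'$ with its original degree $\mu_S(x)$ if this exceeds $\zeta$, and with degree 0 otherwise. The two bases have the same winners at $x$. It follows that $\sigma_Q(E(\mathcal R))\ge1/M'\ge\gamma$. □

#### 4.3.4 Moving towards the empty stage

Lemma 9 moves back by one stage. We show that each coarser generation doubles this distance.

Let $\lambda(Q)$ be the weight, relative to $Q$, of all faulty cubes contained in $Q$, including $Q$ itself if it is faulty. A boundary cube $Q$ of depth $d$ is called *rich in* a set $A$ if
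$$\sigma_Q(A)>\Lambda^{G-d}\,(\beta+\lambda(Q)).$$
A rich cube has $\lambda(Q)<1$, so it is not faulty.

**Lemma 10** *Let $Q$ be a boundary cube of depth $d$, let $T=2^{G-d}$, and let $T-1\le n<2^G$. If $Q$ is rich in $U_t\cap X^n$, then $Q$ meets $U_{t-T}\cap X^{n-T+1}$.*

**Proof:** For $d=G$ this is lemma 9. Let $d<G$, assume the claim for depth $d+1$, and put
$$a=\Lambda^{G-d-1}(\beta+\lambda(Q))\ge\beta.$$
The sum of $K^{-(m-1)}\lambda(Q')$ over the children $Q'$ is at most $\lambda(Q)$. Together with (P1), this shows that for any set $A$ the children that are not rich in $A$ contribute at most $C_0a$ to $\sigma_Q(A)$. Hence
$$\text{the children rich in }A\text{ have relative weight at least }\sigma_Q(A)-C_0a.\tag{11}$$

For $A=U_t\cap X^n$ this weight is at least $(\Lambda-C_0)a\ge\Lambda a/2$. By the claim for depth $d+1$, all these children meet $U_{t-T/2}\cap X^{n-T/2+1}$. Lemma 8 provides a rule $R$ with
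$$\tau_Q(W_{t-T/2,R}\cap X^{n-T/2})\ge\frac{\Lambda a\theta^3}{4C_0N}=3C_0a.$$
Since $Q$ is not of type (a), we obtain
$$\sigma_Q(U_{t-T/2}\cap X^{n-T/2})\ge3C_0a-\beta>C_0a.$$
By (11), some child is rich in $U_{t-T/2}\cap X^{n-T/2}$. As $n-T/2\ge T/2-1$, the claim for depth $d+1$ applies a second time. It shows that this child meets $U_{t-T}\cap X^{n-T+1}$. □

We can now finish the induction. Let $Q$ have depth 0, with $\sigma_Q(F(\mathcal R))\ge\delta$ and $\sigma_Q(E(\mathcal R))<\beta\gamma$. By (6),
$$\sigma_Q(U_{2N+1}\cap X^{2^G-1})\ge\delta/2=4\beta\Lambda^G.$$
The cube cannot be rich in this set, for by lemma 10 it would then meet $U_{2N+1-2^G}=\emptyset$. Hence $\lambda(Q)\ge3\beta$.

The cubes of type (c) in $Q$ have relative weight less than $\beta$, because $\sigma_Q(E(\mathcal R))<\beta\gamma$. So those of types (a) and (b) have relative weight at least $2\beta$. The total weight of all such $Q$ is therefore at most $1/(2\beta)$ times (9). By (8), a sufficiently large $A_j$ makes this at most $MJ^jK^{-1/64}$ and also ensures $1/M\le\beta\gamma$. Proposition 7 is proved. □

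### 4.4 Proof of part 2 of the main theorem

Since $\psi$ equals $1/2$ at the centre and $h<1/4$, the total mass of $\sigma$ is at least a constant $c_1\in(0,1]$. Put
$$\delta=\frac{c_1}{4C_0},\qquad M=(N/\delta)^{A_qG^q},\qquad \omega=\frac{c_1}{16M}.$$
Take a rule base with $N$ rules, repeating rules if there are fewer, and let $\varepsilon$ be its error on the unit cube. Lemma 6 turns it into a base $\mathcal R$ whose values, together with 0 and 1, number at most $J\le CN^3/\omega$. Let $K\ge2$ be the least integer with $MJ^qK^{-1/64}\le c_1/4$. Then
$$\log M+\log K\le C\log^{q+1}N,\qquad \log(1/h)=(2qG+3)\log K\le C\log^{q+2}N.$$

Suppose that $\varepsilon\le2h\omega$. The error set of the original base then has $\sigma$-measure at most $\omega$. Consequently, the union of $E(\mathcal R)$ and the complement of $F(\mathcal R)$ has $\sigma$-measure at most $2\omega=c_1/(8M)$. In particular, $\sigma(F(\mathcal R))\ge3c_1/4$.

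The boundary cubes of generation 0 with $\sigma_Q(F(\mathcal R))<\delta$ contribute at most $C_0\delta=c_1/4$ to this measure. The others therefore have weight at least $c_1/2$. We apply proposition 7 with $j=q$ and all guards equal to the unit cube. It shows that cubes of total weight at least $c_1/4$ satisfy $\sigma_Q(E(\mathcal R))\ge1/M$. Hence $\sigma(E(\mathcal R))\ge c_1/(4M)$, a contradiction.

We conclude that $\varepsilon>2h\omega\ge\exp(-C\log^{q+2}N)$. Undoing the rescaling changes the error by a constant factor. □

## 5 Conclusions

The two-attribute theorem of [15] concerns exact solutions, and it excludes a hyperplane for the same reason as any other boundary with three relevant attributes. The number of rules needed for approximation separates these boundaries into two kinds. Near a regular point, the error decreases exponentially if the boundary is additive, and at best quasi-polynomially otherwise. Lemma 1 decides between the two by differentiation.

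The efficient rule bases of lemma 4 use rapidly oscillating fuzzy sets, which have no natural linguistic meaning. The lower bound holds for all fuzzy sets, and hence for every learning method that produces max-min rules. It also holds when the error is measured by a data distribution whose density is bounded below near the point. By example 1, it already applies to quadratic boundaries, such as those between two Gaussian classes.

We have not determined the exact rate in the non-additive case. In particular, we do not prove that $\log^\kappa N$ can be replaced by $\log N$. The stages of section 4 also depend on the minimum, so we make no claim about other t-norms.

## 6 Appendix

**Proof of lemma 1:** If the boundary is additive, then $\psi_i/\psi_j=f_i'/f_j'$, and the conditions follow.

Conversely, assume the conditions on a small box. We claim that $L_{1j}=a_1(x_1)-a_j(x_j)$ for $2\le j<m$, with suitable functions $a_j$. For $m=3$ this is immediate. For $m\ge4$, the function $L_{1j}$ depends only on $x_1$ and $x_j$. For $j\ge3$, the difference $L_{1j}-L_{12}=L_{2j}$ does not depend on $x_1$. So all the derivatives $\partial_1L_{1j}$ coincide, and they can depend only on $x_1$. Integration gives the claim.

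Choose $f_j$ with $f_j'=-\operatorname{sign}(\psi_j)e^{a_j}$ and put $\Phi=\sum_{j<m}f_j$. Then $\nabla\psi$ is everywhere a negative multiple of $\nabla\Phi$. In the local coordinates $(\Phi,x_2,\dots,x_{m-1})$, the function $\psi$ therefore depends only on $\Phi$ and has negative derivative. Hence $\Phi=-f_m(\psi)$ with $f_m'>0$. The sum $\sum_if_i(x_i)=f_m(x_m)-f_m(\psi(z))$, or its negative, has the sign of $\varphi$. □

**Proof of lemma 5:** For $m=3$ we follow the strategy of Christ [4], which reduces the problem by local Fourier analysis to a sublevel set estimate. The estimate needed here is of the kind proved in [2]. For $m\ge4$ we average over directions, as in Kaufman's proof of the projection theorem [10]. Since $\Delta_Q\le1$, we may assume that $K$ is large.

Write the points of a boundary cube $Q$ as $x^0+ru$ with $u\in[0,1)^m$. The indicator of $P$ becomes $f(u_1,u_2)g(u_3,\dots,u_m)$, where $f$ is determined by the first two edges of $Q$. Take any point $z$ in the projection of $Q$, and put $\nu=(-\nabla\psi(z),1)$. For a suitable number $b$,
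$$\varphi(x^0+ru)=r(\nu\cdot u+b)+O(r^2).$$
Let $D$ be the density of the image of $fg\,du$ under $u\mapsto\nu\cdot u+b$. We have $0\le D\le1$. Up to an error $O(r^2/h)=O(1/K)$, the numbers $\sigma_Q^\pm(P)$ and $\tau_Q(P)$ are averages of $D$ over subintervals of $[-C_0/K,C_0/K]$. Here we have used (2).

The Fourier transform of $D$ satisfies
$$|\hat D(\xi)|=|\hat f(\xi\psi_1(z),\xi\psi_2(z))|\;|\hat g(\xi\nu_3,\dots,\xi\nu_m)|.$$
Each factor is the modulus of the transform of a bounded density of mass at most 1, because $|\psi_1|\ge c$ and $\nu_m=1$. Each factor thus has bounded $L^2$ norm, and $\|\hat D\|_1\le C$. Splitting the inversion integral at $|\xi|=\sqrt K$, we obtain
$$\Delta_Q(P)\le CK^{-1/2}+C\,Y(z)^{1/2},\qquad Y(z)=\int_{|\xi|>\sqrt K}|\hat f(\xi\psi_1(z),\xi\psi_2(z))|^2\,d\xi.$$
In $Y(z)$, the function $f$ is determined by the grid square containing $(z_1,z_2)$. We average over $z$ and sum over $Q$. By (P1) and the Cauchy–Schwarz inequality, it remains to show that
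$$\int_{[0,1]^{m-1}}Y(z)\,dz\le CK^{-1/32}.\tag{12}$$

*Let $m\ge4$.* Fix all coordinates of $z$ except $z_3$. This fixes $f$. By (1), the map $(\xi,z_3)\mapsto(\xi\psi_1,\xi\psi_2)$ is injective for $\xi\neq0$. On the domain of integration its Jacobian has modulus $|\xi\psi_1\psi_2\,\partial_3L_{12}|\ge c\sqrt K$. Plancherel's theorem gives $\int Y\,dz_3\le CK^{-1/2}$, and (12) follows.

*Let $m=3$.* Now $f(u_1,u_2)=f_1(u_1)f_2(u_2)$, where $f_i$ is determined by the grid interval containing $z_i$. Put $\eta=K^{-1/64}$. The function $|\hat f_i|$ is even, has a bounded Lipschitz constant, and has $L^2$ norm at most 1. Hence there are at most $C\eta^{-3}$ positive integers $n$ such that $|\hat f_i|>\eta$ somewhere on $[n,n+1]$. The list of these integers depends only on $z_i$.

Call $z$ *resonant* if $|\hat f_1(\xi\psi_1)|>\eta$ and $|\hat f_2(\xi\psi_2)|>\eta$ for some $|\xi|>\sqrt K$. At all other points $Y\le C\eta^2$. At a resonant point, the two lists contain integers $n_1,n_2$ with
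$$|L_{12}(z)-\log n_1+\log n_2|\le CK^{-1/2}.$$
Fixing the positions of $n_1$ and $n_2$ in their lists, we cover the resonant points by at most $C\eta^{-6}$ sets of the form
$$Z=\{z:|L_{12}(z)-a_1(z_1)+a_2(z_2)|\le CK^{-1/2}\}$$
with step functions $a_1,a_2$.

Suppose that $Z$ contains all four points of $\{z_1,z_1'\}\times\{z_2,z_2'\}$. In the alternating sum over these points $a_1$ and $a_2$ cancel, and (1) gives $|z_1-z_1'||z_2-z_2'|\le CK^{-1/2}$. So the sections $Z_{z_1}$ and $Z_{z_1'}$ intersect in length at most $CK^{-1/4}$ whenever $|z_1-z_1'|\ge K^{-1/4}$. By the Cauchy–Schwarz inequality,
$$|Z|^2\le\iint|Z_{z_1}\cap Z_{z_1'}|\,dz_1\,dz_1'\le CK^{-1/4}.$$
Since $Y\le C$ everywhere, $\int Y\le C\eta^2+C\eta^{-6}K^{-1/8}\le CK^{-1/32}$. □

**Proof of lemma 6:** Let $\pi$ be the sum of the distributions of the $mN$ fuzzy sets under Lebesgue measure, and put $\eta=\omega/(C_0mN)$. Cutting at 0 and at quantiles of $\pi$, we divide $[0,1]$ into at most $CN/\eta$ intervals, one of which is $\{0\}$. Each interval is a single point or has $\pi$-measure at most $\eta$.

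Replace each positive value $\mu_R^{(i)}(x_i)$ by a pair. Its first entry is the position of the interval containing the value. Its second entry is the number of distinct smaller values $\mu_S^{(i)}(x_i)$ in the same interval. The pair depends only on $x_i$. Order the at most $CN^2/\eta$ possible pairs lexicographically and embed them increasingly into $(0,1)$. Zeros are kept.

All comparisons between membership values at $x$ are preserved, unless two different attributes have values in the same interval $I$ and $I$ is not a single point. By (P2), this happens on a set of $\sigma$-measure at most
$$C_0\sum_I\pi(I)^2\le C_0mN\eta=\omega,$$
where the sum runs over the intervals that are not single points. □

**Proof of corollary 3:** Necessity follows from part 2 of theorem 2. For sufficiency, note that a rule can be confined to a sub-box by multiplying its fuzzy sets by indicator functions. By compactness, it is enough to treat the part of $B$ in a small box around an arbitrary point $p\in B$. If $p$ is not a limit of boundary points interior to $B$, one rule suffices.

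Otherwise, renumber the attributes so that the boundary near $p$ is an analytic graph $x_m=\psi(z)$ over a small box. It contains a regular point, with projection $z^0$, and near $z^0$ we have $\psi_i/\psi_j=f_i'/f_j'$. Restricting this identity to the coordinate lines through $z^0$ extends each $f_i'$ to a quotient $a_i(z_i)$ of nonzero analytic functions on the whole edge of the box. By the identity theorem, $\psi_ia_j=\psi_ja_i$ away from the poles.

Cut the box at the finitely many zeros and poles of the $a_i$. On the interior of one piece, let $f_i$ be a primitive of $a_i$ and put $\Phi=\sum_{i<m}f_i$. The level sets of $\Phi$ are connected, since they are convex in the coordinates $f_i$. As $\nabla\psi$ is a multiple of $\nabla\Phi$, we get $\psi=\Gamma(\Phi)$ for some function $\Gamma$.

Along the diagonal of the piece on which all $f_i$ increase, $\Phi$ runs monotonically through all its values, and $\psi$ is analytic up to the endpoints. Hence $\Gamma$ has finitely many monotone branches. Up to a null set, the condition $x_m>\psi(z)$ is therefore a fixed Boolean combination of finitely many conditions $\Phi(z)>g(x_m)$, with monotone functions $g$ that may take infinite values. Let $k$ be their number.

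Discard the points within distance $\varepsilon$ of the faces of the piece. On the remainder, $|f_i|\le\varepsilon^{-C}$ and $|f_1'|\ge\varepsilon^C$ for small $\varepsilon$. We may truncate each $g$ at $\pm m\varepsilon^{-C}$. After scaling, lemma 4 decides each of the $k$ conditions outside a set of volume $O(\varepsilon)$ by a list of $O(\log(1/\varepsilon))$ rules. Now form all conjunctions of one rule from each list and order them lexicographically. The first applicable conjunction determines all $k$ answers. This gives a decision list with $O(\log^k(1/\varepsilon))$ rules and error $O(\varepsilon)$. □

## References

[1] W. Blaschke, G. Bol: Geometrie der Gewebe. Springer, Berlin (1938)

[2] A. Carbery, M. Christ, J. Wright: Multidimensional van der Corput and sublevel set estimates. Journal of the American Mathematical Society **12** (1999), 981-1015

[3] G. Casalino, G. Castellano, C. Castiello, C. Mencar: Effect of fuzziness in fuzzy rule-based classifiers defined by strong fuzzy partitions and winner-takes-all inference. Soft Computing **26** (2022), 6519-6527

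[4] M. Christ: On trilinear oscillatory integral inequalities and related topics. arXiv:2007.12753

[5] R. Fernandez-Peralta, J. Fumanal-Idocin, J. Andreu-Perez: Crisp complexity of fuzzy classifiers. arXiv:2504.15791

[6] M. Göös, P. Kamath, T. Pitassi, T. Watson: Query-to-communication lifting for $\mathrm P^{\mathrm{NP}}$. Computational Complexity **28** (2019), 113-144

[7] H. Hatami, K. Hosseini, S. Lovett: Sign rank vs discrepancy. Proc. 35th Computational Complexity Conference (2020)

[8] R. Impagliazzo, R. Williams: Communication complexity with synchronized clocks. Proc. 25th IEEE Conference on Computational Complexity (2010), 259-269

[9] J.-L. Joly, G. Métivier, J. Rauch: Trilinear compensated compactness and nonlinear geometric optics. Annals of Mathematics **142** (1995), 121-169

[10] R. Kaufman: On Hausdorff dimension of projections. Mathematika **15** (1968), 153-155

[11] F. Klawonn, E.P. Klement: Mathematical analysis of fuzzy classifiers. In: X. Liu, P. Cohen, M. Berthold (eds.): Advances in intelligent data analysis. Springer, Berlin (1997), 359-370

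[12] L.I. Kuncheva: How good are fuzzy if-then classifiers? IEEE Trans. on Systems, Man, and Cybernetics, Part B **30** (2000), 501-509

[13] W. Leontief: A note on the interrelation of subsets of independent variables of a continuous function with continuous first derivatives. Bulletin of the American Mathematical Society **53** (1947), 343-350

[14] N. Nisan: The communication complexity of threshold gates. In: Combinatorics, Paul Erdős is eighty, Vol. 1. János Bolyai Mathematical Society, Budapest (1993), 301-315

[15] B. von Schmidt, F. Klawonn: Fuzzy max-min classifiers decide locally on the basis of two attributes. Mathware & Soft Computing **6** (1999), 91-108
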